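# Aliasing in DynGMA: a Poisson summation formula for cubature approximations of transition densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical Gaussian mixture approximation (DynGMA) of Zhu and Li replaces the transition density of a stochastic differential equation (SDE) by a cubature tree of step $h$ with a Gaussian on each leaf. We determine when this mixture converges as $h\to0$, for every uniformly elliptic SDE with smooth bounded coefficients. Up to a uniform error $O(h^{1/2-\delta})$, whose exponent is optimal, the mixture equals a series of oscillatory Feynman–Kac kernels indexed by the dual lattice of the cubature nodes. The true density is the term of index zero. For analytic coefficients, including tanh networks, convergence fails exactly when a nonzero dual-lattice component of the driving Brownian motion is a function of the endpoint. The resulting likelihood can be inconsistent even with infinitely many observations and sub-steps. Lengthening the last step by a logarithmic factor restores uniform convergence.

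## 1. Introduction

Learning an SDE from widely spaced observations by maximum likelihood requires an approximation of its transition density. A classical approach divides each observation interval into $K$ sub-intervals of length $h$, simulates $K-1$ Gaussian Euler steps, and averages the density of the last step [11]. The exact average converges to the true density as $K\to\infty$ [2]. DynGMA [16] makes this construction deterministic by replacing the simulated Gaussian variables with cubature nodes. The error bounds in [16] concern a single sub-step. We ask whether the whole mixture converges.

Weak convergence of the tree does not settle this question. The last Gaussian has width of order $\sqrt h$, which is also the distance between sibling nodes. The answer therefore depends on how the leaves are arranged at the scale of one step, after about $1/h$ nonlinear steps.

Existing local limit theorems do not cover this situation.

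- Konakov and Mammen [8] treat Markov chains converging to diffusions, but require the noise to have a smooth density. Kulik [9] and Bally and Rey [1] require an absolutely continuous component.
- Stone [14] allows discrete noise for sums of independent variables. Bobkov and Marsiglietti [3] study such sums smoothed at the scale of one step and find a periodic correction in the Bernoulli case. This is the closest precedent for our formula.
- Other results concern chains confined to a fixed lattice [15], walks on nilpotent groups [4, 6], or fluctuations of fast–slow systems around an averaged trajectory [5].

In this paper, we prove a local limit theorem at the scale of one step for Euler-type chains with finitely supported noise and state-dependent coefficients. To our knowledge it is the first of this kind. The coefficients may preserve the lattice of the noise, destroy it, or do so in part. One formula covers all these cases, with constants that are uniform in the coefficients. From it we obtain a necessary and sufficient condition for DynGMA to converge, two repairs, and an example of inconsistent learning.

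Section 2 fixes the setting, Section 3 states the main results, and Section 4 applies them to examples. Section 5 summarizes the work. The proofs are in the appendices.

## 2. Learning SDEs with DynGMA

Consider the SDE in $\mathbb R^D$
$$
dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
$$
with transition density $p(t,x,y)$. We regard a cubature rule as the law of a random vector $\xi$, and take independent copies $\xi_1,\xi_2,\dots$. Given a one-step mean $\mu_h$ and covariance $\Sigma_h$, the nodes of the DynGMA tree are the states of the chain
$$
x_{m+1}=\mu_h(x_m)+\sqrt{\Sigma_h(x_m)}\,\xi_{m+1},\qquad x_0=x .
$$
For $t=Kh$ and an integer $\ell\ge1$, define
$$
p_h^{(\ell)}(t,x,y)=\mathrm E_x\,\mathcal N\big(y\mid\mu_{\ell h}(x_{K-\ell}),\Sigma_{\ell h}(x_{K-\ell})\big).
$$
DynGMA is $p_h=p_h^{(1)}$. Its training loss is the average of $-\log p_h$ over the observed transitions.

The arithmetic of the rule is recorded by
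$$
\varphi(\eta)=\mathrm Ee^{i\eta\cdot\xi},\qquad \Gamma=\{k\in\mathbb R^D:|\varphi(k)|=1\}.
$$
For $k\in\Gamma$ we have $e^{ik\cdot\xi}=\varphi(k)$ at every node. We make four standing assumptions.

**(A1)** The functions $f$, $\sigma$ and $\sigma^{-1}$ are bounded, with bounded derivatives of all orders.

**(A2)** $\mu_h=x+hf+h^2f_1$ and $\sqrt{\Sigma_h}=\sqrt h\,(\sigma+h\sigma_1)$, where $f_1,\sigma_1$ are bounded uniformly in $x$ and small $h$.

**(A3)** The vector $\xi$ takes finitely many values, and its moments up to order three are those of $\mathcal N(0,I)$.

**(A4)** For every $r>0$ there are $c,\nu>0$ such that $1-|\varphi(\eta)|\ge c(1+|\eta|)^{-\nu}$ whenever $\operatorname{dist}(\eta,\Gamma)\ge r$.

The tanh networks of [16] are real analytic and satisfy (A1). Both algorithms of [16] satisfy (A2), with $\sigma$ taken to be the Cholesky factor of the diffusion matrix. So does the Euler scheme. By (A3), $\Gamma$ is a discrete group. Condition (A4) holds whenever the nodes lie in a lattice or have algebraic coordinates (Appendix C).

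The *unscented rule* used in [16] gives weight $1/(D+1)$ to $0$ and weight $1/(2D+2)$ to each point $\pm\sqrt{D+1}\,e_j$. For this rule,
$$
\Gamma=\frac{2\pi}{\sqrt{D+1}}\,\mathbb Z^D,\qquad \varphi=1\text{ on }\Gamma .
$$

## 3. Main results

### 3.1. The Poisson summation formula

For $k\in\Gamma$, define the following functions of position:
$$
\alpha_k=\sigma^{-\top}k,\qquad H_k=\sigma^\top(\nabla\alpha_k)\sigma,\qquad
V_k=f\cdot\alpha_k+\tfrac12\operatorname{tr}H_k,\qquad
c_k=\tfrac18\operatorname{Var}(\xi^\top H_k\xi).
$$
Let $q_k$, which depends on $h$, be the continuous version of
$$
q_k(t,x,y)=p(t,x,y)\,\mathrm E_x\Big[\exp\Big(-\frac{i\,k\cdot W_t}{\sqrt h}-\int_0^tc_k(X_s)\,ds\Big)\,\Big|\,X_t=y\Big].
$$
Thus $q_0=p$ and $|q_k|\le p$. For a Schwartz function $g$, write
$$
\hat g(\eta)=\int g(z)e^{-i\eta\cdot z}dz,\qquad
g_y(x)=\frac{g\big(\sigma(y)^{-1}(x-y)/\sqrt h\big)}{h^{D/2}|\det\sigma(y)|},
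$$
and $\|g\|_N=\max_{j\le N}\sup_z(1+|z|)^N|\nabla^jg(z)|$.

**Theorem 3.1.** *Let $0<T_0\le T$ and $\delta>0$. There are $C,N$ such that, for all small $h$, all $nh\in[T_0,T]$, all $x,y$ and all Schwartz $g$,*
$$
\Big|\mathrm E_x\,g_y(x_n)-\sum_{k\in\Gamma}\hat g(k)\,\varphi(k)^n\,q_k(nh,x,y)\Big|\le Ch^{1/2-\delta}\|g\|_N .
$$
*The constants and the threshold for $h$ depend only on $T_0,T,\delta$, the rule, and the bounds in (A1) and (A2).*

**Corollary 3.1.** *With the same uniformity, for $t=Kh\in[T_0,T]$ and $1\le\ell\le\log^2(1/h)$,*
$$
p_h^{(\ell)}(t,x,y)=\sum_{k\in\Gamma}e^{-\ell|k|^2/2}\varphi(k)^{K-\ell}q_k(t,x,y)+O(h^{1/2-\delta}).\tag{1}
$$
*The exponent $1/2$ cannot be increased, even for Brownian motion and $\ell=1$.*

The two terms in the exponent of $q_k$ have separate interpretations. The phase records that the accumulated discrete noise lies on a lattice, although the state need not. The potential $c_k$ records the blurring of this lattice by the pathwise Euler error. That error is of order $\sqrt h$ [10], the same as the lattice spacing, so it survives in the limit.

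### 3.2. A necessary and sufficient condition for convergence

Call $k\in\Gamma$ *resonant* if $\alpha_k=\nabla S_k$ for some function $S_k$ and $V_k$ is constant. The resonant vectors form a subgroup $\Gamma_*$. For $k\in\Gamma_*$, Itô's formula gives
$$
k\cdot W_t=S_k(X_t)-S_k(x)-V_kt.\tag{2}
$$

**Theorem 3.2.** *Fix $x$ and $T$, and let $h=T/K$ with $K\to\infty$. The following are equivalent.*

*(a) $p_h(T,x,\cdot)\to p(T,x,\cdot)$ in $L^1$.*

*(b) For every nonzero $k\in\Gamma$, $\mathrm E_x[e^{i\lambda k\cdot W_T}\mid X_T]\to0$ in $L^1$ as $\lambda\to\infty$.*

*If $f$ and $\sigma$ are real analytic, these are also equivalent to each of the following.*

*(c) There is no nonzero $k\in\Gamma$ for which $k\cdot W_T$ is almost surely a function of $X_T$.*

*(d) $\Gamma_*=\{0\}$.*

*In the analytic case we have, uniformly in $y$,*
$$
\begin{aligned}
p_h(T,x,y)=p(T,x,y)\sum_{k\in\Gamma_*}&e^{-|k|^2/2}\varphi(k)^{K-1}\,\mathrm E_x\big[e^{-\int_0^Tc_k(X_s)ds}\mid X_T=y\big]\\
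&\times e^{-i(S_k(y)-S_k(x)-V_kT)/\sqrt h}+o(1).
\end{aligned}\tag{3}
$$

### 3.3. Restoring convergence

The unwanted terms in (1) can be suppressed by changing either $\ell$ or $\Gamma$.

**Corollary 3.2.** *Suppose that either*

*(i) the unscented rule is used with $\ell=\big\lceil\frac{D+1}{4\pi^2}\log(1/h)\big\rceil$, or*

*(ii) $\Gamma=\{0\}$ and $\ell=1$.*

*Then $|p_h^{(\ell)}-p|\le Ch^{1/2-\delta}$, with the uniformity of Theorem 3.1. Conversely, if $\Gamma\ne\{0\}$ and $\ell$ is fixed, then $L^1$ convergence fails for Brownian motion.*

Under (i) or (ii), the loss for a fixed data set converges uniformly on compact sets of network weights on which $\sigma$ is nondegenerate. Limit points of its minimizers on such a set therefore maximize the exact likelihood there. Option (i) also reduces the number of components from $(2D+1)^{K-1}$ to $(2D+1)^{K-\ell}$.

**Remark 3.1.** Among centrally symmetric rules, the smallest number of nodes for (ii) is $2D+2$. With fewer nodes, the nonzero nodes are a basis and its negative, so $\Gamma\ne\{0\}$. To attain $2D+2$, give equal weights to $\pm e_j$ and $\pm(\sqrt2,\sqrt3,\sqrt5,\dots)$, using the first $D$ primes, and normalize the covariance. The nodes are algebraic. Rational independence of $1$ and these square roots gives $\Gamma=\{0\}$.

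## 4. Examples

This section uses the unscented rule. We denote the periodized Gaussian density of variance $v$ by
$$
\vartheta_v(u)=\sum_{n\in\mathbb Z}e^{-2\pi^2vn^2}\cos(2\pi nu).
$$

### 4.1. Identifying resonant SDEs

Let the coefficients be analytic. For $D=1$ we have $V_k=k(f/\sigma-\sigma'/2)$. DynGMA therefore fails to converge exactly when $f/\sigma-\sigma'/2$ is constant. It converges for the Beneš equation $dX=\tanh X\,dt+dW$ tested in [16], and fails for $dX=dW$.

For constant $\sigma$ in any dimension, it fails exactly when $n\cdot\sigma^{-1}f$ is constant for some nonzero $n\in\mathbb Z^D$. This includes particle systems with $\sigma=I$ whose internal forces sum to zero.

### 4.2. The size of the error in high dimensions

For constant $f$ and $\sigma$, the factor multiplying $p$ in (3) is the periodic correction familiar from [3, 14]:
$$
\prod_{j=1}^D\vartheta_{1/(D+1)}(u_j),\qquad u=\frac{\sigma^{-1}(y-x-fT)}{\sqrt{(D+1)h}} .
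$$
Its extreme values, rounded, are as follows.

| $D$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Minimum | 0.9999 | 0.994 | 0.957 | 0.018 |
| Maximum | 1.0001 | 1.006 | 1.044 | 17.8 |

Averaging over the fast variable $u$ shows that the limiting total variation error is at least $1-\big(\int_0^1\vartheta_{1/(D+1)}^{1/2}\big)^D$. This tends to $1$ as $D\to\infty$. There is no conflict with the learning experiments of [16], whose reported settings have $K\le2$, with $K=1$ in dimension ten.

### 4.3. Learning a state-dependent diffusion

One might hope that the oscillations average out in the loss. However, the logarithm turns them into a penalty, and this penalty depends on the parameters through $c_k$.

**Theorem 4.1.** *Let $D=1$, $\psi=2+\tanh$, $\sigma_\theta=\theta\psi$ and $f_\theta=\theta^2\psi\psi'/2$, for $\theta\in[1/2,2]$. Let $X_T$ be generated from $x=0$ with $\theta=1$. For every sufficiently small fixed $T>0$, the maximizers of*
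$$
\Lambda_K(\theta)=\mathrm E\log p^\theta_{T/K}(T,0,X_T)
$$
*stay a positive distance from $1$ as $K\to\infty$.*

The exact expected log-likelihood has its unique maximum at $1$. The bias in this one-dimensional example is numerically tiny, but neither more data nor more sub-steps remove it.

## 5. Summary

We have determined the small-step behavior of DynGMA. The mixture consists of the true density and one oscillatory Feynman–Kac kernel for each nonzero dual-lattice vector. Whether these kernels vanish depends on how much the endpoint reveals about the driving noise. A longer last step, or one additional cubature node, removes them for all coefficients satisfying (A1). We have not treated degenerate or unbounded coefficients, and we do not claim that the rate in Corollary 3.2 is optimal.

## Appendix A. Estimates for the oscillatory kernels

Put $\varepsilon=\sqrt h$, $a=\sigma\sigma^\top$, $\langle k\rangle=1+|k|$ and $G_t(z)=t^{-D/2}e^{-|z|^2/(Ct)}$. Write $Q_r(t,x)=(t-r^2,t]\times B_r(x)$ and $Q_r=Q_r(0,0)$.

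We use the strong maximum principle and the following classical facts [7]. They concern uniformly parabolic operators with real principal part and possibly complex lower-order coefficients, all smooth with bounded derivatives.

- The fundamental solution is smooth for $t>0$. It solves the equation in $x$ and the transposed equation in $y$.
- Each derivative of a solution on $Q_r$, $r<1$, is bounded in terms of its supremum on $Q_1$ and finitely many derivatives of the source. We call these the *interior estimates*.
- Under (A1), $0<p(t,x,y)\le CG_t(x-y)$ for bounded $t$.

Fix $k$, drop it from the subscripts of $\alpha,H,V$, and set
$$
Y=\nabla-i\alpha/\varepsilon,\qquad Y_0=\partial_t-iV/\varepsilon .
$$
The symbol $Y^j$ denotes the tensor of products of $j$ components of $Y$. By Itô's formula, $q_k$ is the fundamental solution of $\partial_t-L$, where
$$
\begin{aligned}
L&=\tfrac12a:\nabla^2+f\cdot\nabla-\frac i\varepsilon\,\sigma k\cdot\nabla-\frac{|k|^2}{2h}-c_k\\
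&=\tfrac12a:Y^2+f\cdot Y-c_k+\frac{iV}\varepsilon .
\end{aligned}\tag{4}
$$
This is a magnetic operator with large potentials. The next lemma bounds its covariant derivatives almost uniformly in their size. It is in the spirit of Rothschild and Stein [12], and its use of a critical radius follows an idea of Shen [13].

**Lemma A.1.** *Let $a,b,c_0,A,U$ be real smooth coefficients on $\overline{B_1}$, with $a$ symmetric and uniformly positive. For $\lambda\ge1$, let $Y=\nabla-i\lambda A$ and $Y_0=\partial_t-i\lambda U$. Suppose that*
$$
Y_0v=\tfrac12a:Y^2v+b\cdot Yv-c_0v,\qquad |v|\le1\quad\text{in }Q_1 .
$$

*(i) For every $j,l$ and $\delta>0$, we have $|Y^jY_0^lv(0,0)|\le C\lambda^\delta$. The constant depends on the coefficients only through their smoothness and ellipticity bounds.*

*(ii) If the curl $dA$ or the gradient $\nabla U$ has a nonzero Taylor coefficient at $0$, then $v(0,0)\to0$ as $\lambda\to\infty$, uniformly over such $v$.*

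*Proof.* We may assume that $\lambda$ is large. Fix an integer $N$, put $r_0=\lambda^{-1/(N+3)}$, and define
$$
\Omega(x,r)=\lambda\sum_{j=0}^N\big(r^{j+2}|\nabla^jdA(x)|+r^{j+3}|\nabla^{j+1}U(x)|\big).
$$
For $(t,x)\in Q_{r_0}$ and $r\le r_0$, pass to the radial gauge
$$
w(s,z)=\exp\Big(-i\lambda\int_0^1A(x+\tau rz)\cdot rz\,d\tau-i\lambda r^2U(x)s\Big)\,v(t+r^2s,x+rz).\tag{5}
$$
This function solves an equation of the same form with $\lambda=1$. Its coefficients are $a,rb,r^2c_0$ evaluated at $x+rz$, and its potentials are
$$
A'(z)=\lambda r^2\int_0^1\tau\,dA(x+\tau rz)(z,\cdot)\,d\tau,\qquad U'(z)=\lambda r^2\big(U(x+rz)-U(x)\big).
$$
Since $\lambda r^{N+3}\le1$, Taylor's theorem bounds each $C^j$ norm of $A'$ and $U'$ by $C_j(1+\Omega(x,r))$. The interior estimates give
$$
\Omega(x,r)\le1\quad\Longrightarrow\quad|Y^jY_0^lv(t,x)|\le Cr^{-j-2l}\sup_{Q_r(t,x)}|v|.\tag{6}
$$

We claim that there is $c>0$ such that, for large $\lambda$,
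$$
\Omega(x,r)=1\quad\Longrightarrow\quad|v(t,x)|\le(1-c)\sup_{Q_r(t,x)}|v|.\tag{7}
$$
Otherwise, normalize a sequence of counterexamples with $\lambda\to\infty$ and use the interior estimates to extract a smooth limit $w$. It satisfies $|w|\le1=|w(0,0)|$. Since $r\to0$, it solves $Y_0w=\frac12a:Y^2w$ with constant $a$ and limiting potentials $A',U'$. Because $\Omega=1$, the fields $dA'$ and $\nabla U'$ do not both vanish identically. On the other hand,
$$
(\partial_s-\tfrac12a:\nabla^2)|w|^2=-aYw\cdot\overline{Yw}\le0 .
$$
The strong maximum principle gives $|w|\equiv1$, so $Yw=0$ and then $Y_0w=0$. Taking commutators gives $dA'=0$ and $\nabla U'=0$, a contradiction. This proves (7).

There are now two cases. If $\Omega(0,r_0^2)\le1$, then (6) gives the bound $C\lambda^{2(j+2l)/(N+3)}$, which proves (i) when $N$ is large.

If $\Omega(0,r_0^2)>1$, then $\Omega(0,r_0)\ge r_0^{-2}$. Taylor's theorem gives $\Omega(0,r_0)\le C(1+\Omega(x,r_0))$ for $|x|\le r_0$, so $\Omega(x,r_0)\ge cr_0^{-2}$. We also have $\Omega(x,sr_0)\ge s^{N+3}\Omega(x,r_0)$ for $s\le1$. Hence each such $x$ has a radius with $\Omega(x,r)=1$ and
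$$
r\le r_1:=Cr_0^{1+2/(N+3)}.
$$
By (7), $\sup_{Q_{R-r_1}}|v|\le(1-c)\sup_{Q_R}|v|$ for $r_1<R\le r_0$. Iterating $\lfloor r_0/(2r_1)\rfloor$ times shows that $\sup_{Q_{r_0/2}}|v|$ decays faster than every power of $\lambda$. Applying (6) with $r=c\lambda^{-1/2}$ proves (i) in this case too.

Under the hypothesis of (ii), there is a fixed $j$ with $\Omega(0,r_0^2)\ge c\lambda^{1-2(j+3)/(N+3)}$. For large $N$ and $\lambda$ the second case applies, which proves (ii). ∎

Apply the lemma to $q_k$ with $\lambda=1/\varepsilon$, after rescaling a cylinder of radius $\min(1,\sqrt t)/(2\langle k\rangle)$ to $Q_1$. The rescaled coefficients are bounded uniformly in $k$. The transpose of (4) has the same form, with $-\alpha$ in place of $\alpha$ and different real lower-order coefficients. Since $|q_k|\le p$, we obtain for $0<t\le2T$
$$
|Y^jY_0^lq_k|\le C\varepsilon^{-\delta}\big(\langle k\rangle/\sqrt t\big)^{j+2l}G_t(x-y),\tag{8}
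$$
$$
|(\nabla_y+i\alpha(y)/\varepsilon)q_k|\le C\varepsilon^{-\delta}\langle k\rangle t^{-1/2}G_t(x-y).\tag{9}
$$

## Appendix B. Proof of Theorem 3.1

Let $Pu(x)=\mathrm Eu(x+\Delta)$ be the transition operator, where
$$
\Delta=\varepsilon\sigma\xi+\varepsilon^2f+\varepsilon^3\sigma_1\xi+\varepsilon^4f_1 .
$$
We construct an approximate solution of $F_{m+1}=PF_m$, one frequency at a time. As in the parametrix method [8], we fix the terminal point $y$ and compare with frozen coefficients. A tilde denotes the corresponding object for $f=f_1=0$, $\sigma_1=0$ and $\sigma\equiv\sigma(y)$. In particular $\tilde\Delta=\varepsilon\sigma(y)\xi$, and
$$
|\Delta-\tilde\Delta|\le C\varepsilon(|x-y|+\varepsilon),\qquad \mathrm E(\Delta-\tilde\Delta)=O(h).\tag{10}
$$

**Step 1: Decomposition.** By (A3), $\log\varphi(\eta)=-|\eta|^2/2+\varrho(\eta)$ near $0$, with $\varrho=O(|\eta|^4)$. Choose $r_*$ so that $|\varrho|\le|\eta|^2/4$ for $|\eta|\le2r_*$. Distinct points of $\Gamma$ are then more than $2r_*$ apart. Take $\chi\in C_c^\infty(B_{r_*})$ equal to $1$ on $B_{r_*/2}$, and write
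$$
g=g^*+\sum_{k\in\Gamma}g^k,\qquad g^k(z)=e^{ik\cdot z}\gamma_k(z),\qquad\hat\gamma_k(\eta)=\chi(\eta)\hat g(k+\eta).
$$
Every Schwartz seminorm of $\gamma_k$ decays faster than every power of $\langle k\rangle$.

For a function $u$ attached to the frequency $k$ and for $t\ge h$, write $u\prec_tB$ if, for all $M,\delta>0$, there are $C,N$ such that
$$
|u(x)|\le C\varepsilon^{-\delta}\langle k\rangle^{-M}\|g\|_N\,B\,t^{-D/2}\big(1+|x-y|/\sqrt t\big)^{-M}.
$$
This relation is unaffected by powers of $\langle k\rangle$ or shifts of $x$ by $O(\sqrt t)$. Multiplication by $|x-y|$ costs a factor $\sqrt t$. In Steps 2–4, the constants in $O(\cdot)$ may grow polynomially in $|k|$.

Fix $k$, put $\zeta=\varphi(k)$, and define
$$
v(t)=e^{tL}g_y^k,\qquad\tilde v(t)=e^{t\tilde L}g_y^k,\qquad d_m=\zeta^{-m}\tilde P^mg_y^k-\tilde v(mh).
$$
Integrating (8) against $g_y^k$ gives
$$
Y^jY_0^lv(t)\prec_tt^{-j/2-l}\qquad(h\le t\le2T).\tag{11}
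$$

Use the variable $z=\sigma(y)^{-1}(x-y)/\varepsilon$ and remove the factor $e^{ik\cdot z}$. Then $\tilde Y$ acts as an ordinary gradient, while $\zeta^{-1}\tilde P$ and $e^{t\tilde L}$ become the Fourier multipliers $\varphi(\eta)$ and $e^{-t|\eta|^2/(2h)}$. By the bounds on $\varrho$, the functions
$$
m\big(\varphi(\eta/\sqrt m)^m-e^{-|\eta|^2/2}\big)\chi(\eta/\sqrt m),\qquad m\ge1,
$$
are bounded in Schwartz space. Fourier inversion gives
$$
\tilde Y^j\partial_t^l\tilde v(t)\prec_{t+h}(t+h)^{-j/2-l},\qquad \tilde Y^jd_m\prec_{mh}m^{-1}(mh)^{-j/2}.\tag{12}
$$

**Step 2: Freezing up to time $\varepsilon$.** We first show that
$$
Y^jY_0^lv-\tilde Y^j\partial_t^l\tilde v\prec_t(t/\varepsilon)\,t^{-j/2-l}\qquad(h\le t\le2\varepsilon).\tag{13}
$$
We have $Y=\tilde Y-i\beta$ with $\beta=(\alpha(x)-\alpha(y))/\varepsilon$. At a scale $s\in[h,3\varepsilon]$, multiplication by $\beta$ costs $\sqrt s/\varepsilon$. Multiplication by a derivative of $\beta$, or by $V/\varepsilon$ or one of its derivatives, costs $1/\varepsilon$. Multiplication by $a(x)-a(y)$ costs $\sqrt s\le s/\varepsilon$. Expanding the products and using (12), with $s=t+h$, gives
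$$
\begin{aligned}
(Y^jY_0^l-\tilde Y^j\partial_t^l)\tilde v&\prec_s(s/\varepsilon)\,s^{-j/2-l},\\
Y^jY_0^l(L-\tilde L)\tilde v&\prec_s\varepsilon^{-1}s^{-j/2-l}.
\end{aligned}\tag{14}
$$
Now $(\partial_t-L)(v-\tilde v)=(L-\tilde L)\tilde v$, with zero initial value. Duhamel's formula and $|q_k|\le p$ give $v-\tilde v\prec_tt/\varepsilon$.

On a cylinder of radius $r=\sqrt t/(2\langle k\rangle)$ we have $r^2|k|/\varepsilon\le C$. The potentials in the gauge (5) are therefore bounded with all their derivatives. The interior estimates and the second line of (14) give $Y^jY_0^l(v-\tilde v)\prec_t(t/\varepsilon)t^{-j/2-l}$. The first line of (14) then proves (13).

We also need a discrete counterpart. For $h\le t\le\varepsilon$,
$$
\tilde Y^ju\prec_tt^{-j/2}\ \ (j\le2)\quad\Longrightarrow\quad(P-\tilde P)u\prec_t\varepsilon.\tag{15}
$$
The hypothesis gives $\nabla^ju\prec_t\varepsilon^{-j}$ for $j\le2$, and $\tilde Y\nabla u\prec_t\varepsilon^{-1}t^{-1/2}$. Since $e^{ik\cdot\xi}=\zeta$, it follows that
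$$
\nabla u(x+\tilde\Delta)-\zeta\nabla u(x)\prec_tt^{-1/2}.
$$
Expand $u(x+\Delta)$ about $x+\tilde\Delta$. By (10), the expectation of the linear term is $\prec_th/\varepsilon+t^{-1/2}\varepsilon\sqrt t=2\varepsilon$. The remainder is $\prec_tt\le\varepsilon$. This proves (15).

**Step 3: The error of one step.** Let $t=mh\le T$ with $m\ge1$, and put
$$
r_m=\zeta^{-1}Pv(t)-v(t+h),\qquad\Phi(s)=\frac1\varepsilon\int_0^s\alpha(x+\tau\Delta)\cdot\Delta\,d\tau .
$$
Apply Taylor's formula to $s\mapsto e^{-i\Phi(s)}v(t,x+s\Delta)$ and to $s\mapsto e^{-is\varepsilon V}v(t+sh,x)$, treating $\Delta$ as a constant vector. This gives
$$
\begin{aligned}
v(t,x+\Delta)&=e^{i\Phi(1)}\Big[\sum_{j\le3}\frac{(\Delta\cdot Y)^jv}{j!}+R_1\Big],\\
v(t+h,x)&=e^{i\varepsilon V}\big[v+hY_0v+R_2\big],
\end{aligned}
$$
where
$$
\begin{aligned}
R_1&=\int_0^1\frac{(1-s)^3}6\,e^{-i\Phi(s)}\big((\Delta\cdot Y)^4v\big)(t,x+s\Delta)\,ds,\\
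R_2&=h^2\int_0^1(1-s)\,e^{-is\varepsilon V}\,Y_0^2v(t+sh,x)\,ds .
\end{aligned}
$$
Expanding $\alpha$ about $x$ yields $\Phi(1)=k\cdot\xi+\varepsilon V+\Psi$, with
$$
\Psi=\tfrac\varepsilon2\big(\xi^\top H\xi-\operatorname{tr}H\big)+\varepsilon^2\Psi_2(\xi)+O(\varepsilon^3).
$$
Here $\Psi_2$ is an odd polynomial of degree at most three. By (A3) and the definition of $c_k$,
$$
\begin{aligned}
\mathrm Ee^{i\Psi}&=1-hc_k+O(\varepsilon^3),&\mathrm E[e^{i\Psi}\Delta]&=hf+O(\varepsilon^3),\\
\mathrm E[e^{i\Psi}\Delta^{\otimes2}]&=ha+O(\varepsilon^3),&\mathrm E[e^{i\Psi}\Delta^{\otimes3}]&=O(\varepsilon^4).
\end{aligned}
$$
The terms of order $h$ cancel by (4). Using (11), we obtain
$$
r_m-e^{i\varepsilon V}\big(\mathrm E[e^{i\Psi}R_1]-R_2\big)\prec_t\varepsilon/m,\qquad R_1,R_2\prec_tm^{-2}.\tag{16}
$$
With $m_1=\lfloor1/\varepsilon\rfloor$, it follows that
$$
r_m\prec_{mh}\varepsilon/m\qquad(m\ge m_1).\tag{17}
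$$

For $m\le m_1$ we compare with the frozen residual, which is exactly $\tilde r_m=\mathrm E\tilde R_1-\tilde R_2$. Passing from the remainders in (16) to their frozen versions involves four replacements, with the following relative costs.

- Replacing $\Phi(s)$ by $sk\cdot\xi$, and $\Psi$ and $\varepsilon V$ by $0$, costs $\varepsilon$.
- Replacing $Y^4v$ and $Y_0^2v$ by $\tilde Y^4\tilde v$ and $\partial_t^2\tilde v$ costs $t/\varepsilon$, by (13).
- Replacing $\Delta^{\otimes4}$ by $\tilde\Delta^{\otimes4}$ costs $\sqrt t$, by (10).
- Replacing the point $x+s\Delta$ by $x+s\tilde\Delta$ costs $\sqrt t$, by (10) and $\nabla\tilde Y^4\tilde v\prec_t\varepsilon^{-1}t^{-2}$.

Each cost is at most $t/\varepsilon=m\varepsilon$ and multiplies the bound $m^{-2}$. Therefore
$$
r_m-\tilde r_m\prec_{mh}\varepsilon/m\qquad(1\le m\le m_1).\tag{18}
$$

**Step 4: The approximate solution.** Set
$$
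w_m^k=v(mh)+d_m\mathbf 1_{m\le m_1},\qquad\mathcal E_m=\zeta^{-1}Pw_m^k-w_{m+1}^k .
$$
Note that $w_0^k=g_y^k$ and $\zeta^{-1}\tilde Pd_m-d_{m+1}=-\tilde r_m$. By (12), (13), (15), (17) and (18),
$$
\begin{aligned}
\mathcal E_0&=\zeta^{-1}(P-\tilde P)g_y^k-(v-\tilde v)(h)\prec_h\varepsilon,\\
\mathcal E_m&=r_m-\tilde r_m+\zeta^{-1}(P-\tilde P)d_m\prec_{mh}\varepsilon/m&&(1\le m<m_1),\\
\mathcal E_m&=r_m+\zeta^{-1}Pd_m\prec_{mh}\varepsilon&&(m=m_1),\\
\mathcal E_m&=r_m\prec_{mh}\varepsilon/m&&(m>m_1).
\end{aligned}
$$

For the remaining part of $g$, put $w_m^*=\tilde P^mg_y^*$. On the support of $\hat g^*$, (A4) gives $|\varphi(\eta)|^m\le C_M(m+1)^{-M}\langle\eta\rangle^{\nu M}$ for every $M$. Every Schwartz seminorm of $\varphi^m\hat g^*$ therefore decays faster than every power of $m$. Using (10), and taking $k=0$ in the definition of $\prec$, we get for every $M$
$$
w_m^*\prec_h(m+1)^{-M},\qquad Pw_m^*-w_{m+1}^*\prec_h\varepsilon(m+1)^{-M}.\tag{19}
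$$

Define
$$
F_m=w_m^*+\sum_{k\in\Gamma}\varphi(k)^mw_m^k,\qquad\rho_t(x)=t^{-D/2}\big(1+|x-y|/\sqrt t\big)^{-D-1}.
$$
Then $F_0=g_y$, and summing over $k$ gives
$$
|F_m|\le C\varepsilon^{-\delta}\|g\|_N\,\rho_{(m+1)h},\qquad|PF_m-F_{m+1}|\le b_m\|g\|_N\,\rho_{(m+1)h},\tag{20}
$$
where $\sum_{m\le T/h}b_m\le C\varepsilon^{1-2\delta}$.

**Step 5: Stability.** Consider the finite quantity
$$
\kappa=\sup_{x,y,\ 0\le n\le T/h}(n+1)^{D/2}\,\mathrm P_x(|x_n-y|\le\varepsilon)\ \ge1 .
$$
Covering space by cubes of diameter $\varepsilon$ gives $P^j\rho_{(m+1)h}\le C\kappa((j+1)h)^{-D/2}$. We also have the trivial bound $((m+1)h)^{-D/2}$. Together they give
$$
P^j\rho_{(m+1)h}\le C\kappa\big((j+m+2)h\big)^{-D/2}.\tag{21}
$$
By telescoping, $P^ng_y-F_n=\sum_{m<n}P^{n-1-m}(PF_m-F_{m+1})$. Hence
$$
|P^ng_y-F_n|\le C\kappa\,\varepsilon^{1-2\delta}\big((n+1)h\big)^{-D/2}\|g\|_N .\tag{22}
$$
Take $g$ to be the standard Gaussian density, so that $g_y\ge ch^{-D/2}$ on $B_\varepsilon(y)$. Then (20) and (22) give
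$$
\kappa\le C\varepsilon^{-\delta}+C\varepsilon^{1-2\delta}\kappa .
$$
Thus $\kappa\le C\varepsilon^{-\delta}$ for small $\delta$ and $h$.

**Step 6: The main term.** Return to general $g$, and let $nh\ge T_0$. Then $n>m_1$, and $w_n^*$ is negligible by (19). Moreover,
$$
w_n^k(x)=\int q_k\big(nh,x,y+\varepsilon\sigma(y)z\big)\,e^{ik\cdot z}\,\gamma_k(z)\,dz .
$$
By (9), the factor multiplying $\gamma_k$ has $z$-gradient at most $C\varepsilon^{1-\delta}\langle k\rangle(1+|z|)$. Since $\int\gamma_k=\hat g(k)$,
$$
|w_n^k(x)-\hat g(k)q_k(nh,x,y)|\le C\varepsilon^{1-\delta}\langle k\rangle^{-D-1}\|g\|_N .
$$
Sum over $k$ and apply (22). Since $\delta$ is arbitrary, the theorem follows. ∎

## Appendix C. Remaining proofs

*Verification of (A4).* If the nodes lie in a lattice, then $\Gamma$ has full rank and $|\varphi|$ is $\Gamma$-periodic. Condition (A4) follows by compactness.

For algebraic nodes, let $\Xi$ be the matrix whose rows are the differences of nodes. It has rank $D$. If $n$ is an integer vector nearest to $\Xi\eta/(2\pi)$, then $1-|\varphi(\eta)|\ge c|\Xi\eta-2\pi n|^2$. If $2\pi n=\Xi k$ for some $k$, then $k\in\Gamma$ and the right side is at least $cr^2$. Otherwise, one of finitely many algebraic linear forms defining the range of $\Xi$ is nonzero at $n$. Liouville's inequality, obtained by clearing denominators and taking the field norm, bounds its absolute value below by $c|n|^{-C}$. Since $|n|\le C\langle\eta\rangle$, (A4) follows. ∎

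*Proof of Corollary 3.1.* Interpolating linearly between the two means and the two covariances gives, for small $s$,
$$
\big|\mathcal N(y\mid\mu_s(x),\Sigma_s(x))-\mathcal N(y\mid x,sa(y))\big|\le C\sqrt s\,\rho_s(x).
$$
Take $s=\ell h$. By (21), this replacement changes $p_h^{(\ell)}$ by $O(h^{1/2-\delta})$. The second Gaussian is $g_y$ for $g=\mathcal N(0,\ell I)$, which has $\hat g(k)=e^{-\ell|k|^2/2}$ and $\|g\|_N\le C\ell^{N/2}$. Apply Theorem 3.1 with $n=K-\ell$ and $T_0/2$ in place of $T_0$. By (8), $|\partial_tq_k|\le C\langle k\rangle^2/\varepsilon$ for $t\ge T_0/2$. Replacing $nh$ by $Kh$ therefore costs $O(\ell\varepsilon)$, which proves (1).

For optimality, take one-dimensional Brownian motion from $0$, the unscented rule and $k=\sqrt2\pi$. Integrate against $e^{i(k/\varepsilon+1)y}$. The mixture gives
$$
\varphi(\varepsilon)^{K-1}e^{-(k+\varepsilon)^2/2}=e^{-(k^2+t)/2}\big(1-k\varepsilon+O(h)\big),
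$$
whereas the series gives $e^{-(k^2+t)/2}+O(h)$. Their $L^1$ distance is thus at least $c\sqrt h$. Both have mass $O(h)$ outside $|y|\le\log(1/h)$, by Hoeffding's inequality and $|q_k|\le p$. Their uniform distance is therefore at least $c\sqrt h/\log(1/h)$. ∎

*Proof of Theorem 3.2.* All norms below are in $y$. For $k\ne k'$, put $u=q_k\overline{q_{k'}}$. By (9),
$$
\nabla_yu=-\frac i\varepsilon\,\alpha_{k-k'}u+O\big(\varepsilon^{-\delta}G_T(x-y)^2\big).
$$
Take the scalar product with $\sigma(y)(k-k')$ and integrate by parts. This gives $\int u\,dy=O(\varepsilon^{1-\delta})$. The remainder in (1) tends to zero uniformly and is bounded in $L^1$, so it tends to zero in $L^2$. By dominated convergence in $k$ and $k'$,
$$
\|p_h-p\|_2^2=\sum_{k\ne0}e^{-|k|^2}\|q_k\|_2^2+o(1).
$$
For uniformly bounded probability densities, convergence to $p$ in $L^1$ and in $L^2$ are equivalent. Since $|q_k|\le p$, (a) holds exactly when $\|q_k\|_1\to0$ for every $k\ne0$.

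Fix $k$, put $Z=k\cdot W_T$, and for an integrable random variable $w$ define
$$
M_w(\lambda)=\mathrm E\big|\mathrm E[we^{i\lambda Z}\mid X_T]\big| .
$$
Then $\|q_k\|_1=M_{w_k}(\sqrt{K/T})$, where $w_k=\exp(-\int_0^Tc_k(X_s)ds)$. The function $M_{w_k}$ is Lipschitz, and the gaps of the sequence $\sqrt{K/T}$ tend to zero. Hence $\|q_k\|_1\to0$ exactly when $w_k$ belongs to
$$
\mathcal W=\{w\in L^1:M_w(\lambda)\to0\text{ as }\lambda\to\infty\}.
$$
This is a closed subspace, stable under multiplication by $e^{isZ+i\eta\cdot X_T}$. Trigonometric polynomials are dense in $L^1$ of any finite Borel measure on Euclidean space. So $\mathcal W$ is stable under multiplication by all bounded measurable functions of $(Z,X_T)$. Also, $w\in\mathcal W$ if and only if $\mathrm E[w\mid Z,X_T]\in\mathcal W$. For $w_k$ this conditional expectation lies between two positive constants. Thus $w_k\in\mathcal W$ if and only if $1\in\mathcal W$, which proves (a)⇔(b).

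Now let the coefficients be analytic. If $k\notin\Gamma_*$, then $(d\alpha_k,\nabla V_k)$ is not identically zero, so it has a nonzero Taylor coefficient at $x$. Lemma A.1(ii) gives $q_k(T,x,y)\to0$ uniformly in $y$. Substituting (2) into the remaining terms of (1) proves (3). Formula (3) and Scheffé's lemma give (d)⇒(a). If $Z$ is a function of $X_T$, then $M_1\equiv1$, so (b)⇒(c). Finally, (2) gives (c)⇒(d). ∎

*Proof of Corollary 3.2.* In case (i), the coefficient in (1) at $k=2\pi n/\sqrt{D+1}$ is at most $h^{|n|^2/2}$. In case (ii), only $k=0$ occurs. For the converse, take Brownian motion and $0\ne k\in\Gamma$. At frequency $k/\sqrt h$, the Fourier transform of $p_h^{(\ell)}$ has modulus $e^{-\ell|k|^2/2}$, while that of $p$ tends to zero. ∎

*Proof of Theorem 4.1.* Put $S(x)=\int_0^xdz/\psi(z)$. Under the parameter $\theta$ we have $S(X_t)=\theta W_t$. Every $k\in\Gamma=\sqrt2\pi\mathbb Z$ is resonant, with $V_k=0$ and $c_k=k^2\theta^2\psi'^2/8$. Conditionally on $X_T=y$, the path is
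$$
X_t=S^{-1}\big(tS(y)/T+\theta B_t\big),
$$
where $B$ is a standard Brownian bridge on $[0,T]$. Define
$$
J=\frac{\theta^2}4\int_0^T\psi'(X_t)^2dt,\qquad\Theta_\theta(y,u)=\mathrm E_B\,\vartheta_{(1+J)/2}(u)\in[\tfrac12,2].
$$
Corollary 3.1 gives, uniformly in $\theta$ and $y$,
$$
p_h^\theta(T,0,y)=p^\theta(T,0,y)\,\Theta_\theta\Big(y,\frac{S(y)}{\theta\sqrt{2h}}\Big)+o(1).\tag{23}
$$
The analogous formula, again with a factor in $[\frac12,2]$, holds uniformly for all starting points and all grid times in $[T/2,T]$.

We next show that, for large $K$,
$$
|\log p_h^\theta(T,0,y)|\le C(1+y^6).\tag{24}
$$
By (23), $p_h^\theta\le C$, so only a lower bound is needed. Put $n=\lfloor K/2\rfloor$. Taylor's formula gives $S(x_n)=\theta\varepsilon\sum_{m\le n}\xi_m+O(1)$, and the sum has the law of $\sqrt2\,(\mathrm{Bin}(2n,\frac12)-n)$. For $|y|\le K^{1/4}$, Stirling's formula therefore gives
$$
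\mathrm P(|x_n-y|\le C)\ge e^{-C(1+y^2)}.
$$
On this event, the analogue of (23) gives $p_h^\theta(T-nh,x_n,y)\ge c$. The Markov property proves (24) in this range. For $|y|>K^{1/4}$, the single branch with every $\xi_m=0$ gives $\log p_h^\theta\ge-CK(1+y^2)\ge-C'y^6$.

By (23), (24) and averaging over the fast variable, $\Lambda_K$ converges uniformly on $[1/2,2]$ to
$$
\Lambda(\theta)=\mathrm E\log p^\theta(T,0,X_T)+\mathrm E\int_0^1\log\Theta_\theta(X_T,u)\,du .
$$
The first term has derivative zero at $\theta=1$. For the second term, note that $0\le J\le T$ and $\psi'(0)=1$. The bridge representation gives, at $\theta=1$,
$$
\partial_\theta J=\frac12\int_0^T\psi'(X_t)^2dt+O\Big(\int_0^T|B_t|\,dt\Big),\qquad\mathrm E\Big|\partial_\theta J-\frac T2\Big|=O(T^{3/2}).
$$
Using $\partial_v\vartheta_v=\frac12\vartheta_v''$ and integrating by parts in $u$, we obtain
$$
\Lambda'(1)=\frac T8\int_0^1\Big(\frac{\vartheta_{1/2}'(u)}{\vartheta_{1/2}(u)}\Big)^2du+O(T^{3/2}).
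$$
This is positive for small $T$, so $1$ does not maximize $\Lambda$. Uniform convergence then keeps the maximizers of $\Lambda_K$ away from $1$. ∎
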